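\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{Sharp bias bounds for Griddy Gibbs sampling with a cutoff, without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Griddy Gibbs sampler draws each coordinate from an interpolant of the target density along a line. Dinh, Rundell and Buzzard bounded its bias by the error of the transition kernel times an unspecified constant that depends on the target, assuming that the exact Gibbs sampler is ergodic. They also suggested a positive cutoff to ensure that an invariant measure exists.

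We show that a cutoff applied before normalization makes every assumption on the exact sampler unnecessary, and we determine the worst-case bias up to factors depending only on the dimension. Let the target be a bounded probability density on $[0,1]^d$ with $L^2$ norm at most $B$. Let its approximations have uniform error $\epsilon$ and be cut off at a level $\tau\in[\epsilon,1/8]$. For large $B$, the worst-case $L^1$ bias has order $\min\{1,\tau+\kappa\,\epsilon/\tau\}$. Here $\kappa=1$ if $d=2$. If $d\ge3$, then $\kappa=\log\log B$ for the random scan, while for the systematic scan $\kappa$ is $\log B$ divided by the $(d-1)$-fold iterated logarithm of $B$. Thinning the output removes the term $\tau$. Over a sufficiently large ball of $s$-H\"older densities, which may vanish, interpolation of order $s$ with mesh $1/n$ and the best cutoff has worst-case bias of order $n^{-s/2}$ without thinning and $n^{-s}$ with it. We also prove a logarithmic bound for general Markov chains whose stationary flow dominates a multiple of that of a reference chain with a spectral gap.
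\end{abstract}

\section{Introduction}

Gibbs sampling reduces the simulation of a multivariate density $\pi$ to a sequence of draws along coordinate lines. When these draws are not available in closed form, the Griddy Gibbs sampler of Ritter and Tanner \cite{RT} evaluates $\pi$ at a few points of the current line and samples from an interpolant. The interpolants in different directions are in general not the conditionals of one joint density. The invariant measure $\eta$ of the resulting chain therefore has no explicit form, and small interpolation errors may accumulate over a long run.

Dinh, Rundell and Buzzard \cite{DRB} proved that $\eta$ exists and is unique if the approximate conditionals are bounded above and away from zero. For an ergodic Gibbs kernel $P\in L^p$, $2\le p\le\infty$, and a sufficiently close approximation $Q$, they obtained $\|\eta-\pi\|_p\le C(\pi)\|P-Q\|_p$. Their aim was a guarantee that imposes no rate of convergence on the chain. However, $C(\pi)$ comes from a compactness argument and involves the norm of an inverse of $I-P$, so it still reflects how slowly $P$ mixes. They also proposed to enforce the lower bound on the conditionals by a cutoff, and stated without a quantitative analysis that this costs little accuracy.

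Most other perturbation bounds multiply a one-step error by a mixing or relaxation time \cite{Mit,RS,NR}; see \cite{RSQ} for a survey. Better bounds are known under strong spatial mixing \cite{LLS,LSZ}. O'Cinneide's bound for relative errors \cite{OC}, refined in \cite{TVW}, needs no mixing estimate, but it concerns finite chains and its constant is the number of states. On the negative side, a small average error in the conditionals does not imply a small bias \cite{SBHR}.

In this paper we show that the cutoff itself can take the place of a mixing assumption. Let $\pi$ be a bounded probability density on $[0,1]^d$ with $\|\pi\|_2\le B$. It may vanish on large sets, have any number of modes, and have a reducible Gibbs sampler. Suppose that the $i$th update samples along a line from $\max(f_i,\tau)$, where $|f_i-\pi|\le\epsilon$ everywhere and $\epsilon\le\tau\le1/8$. Write $L_0(B)=B$ and $L_{k+1}(B)=\max\{1,\log L_k(B)\}$, and define
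\begin{equation}\label{kappa}
\kappa(B)=
\begin{cases}
1 & \text{for either scan, if } d=2,\\
L_1(B)/L_{d-1}(B) & \text{for the systematic scan, if } d\ge3,\\
L_2(B) & \text{for the random scan, if } d\ge3.
\end{cases}
\end{equation}
Our main results are the following.

\begin{enumerate}
\item The bias satisfies $\|\eta-\pi\|_1\le C_d\,(\tau+\kappa(B)\epsilon/\tau)$. A thinning step, which needs no further evaluations of $\pi$, removes the term $\tau$. With $\tau=1/8$ the thinned sampler thus has bias at most $C_d\,\kappa(B)\,\epsilon$. There are also pointwise and $L^p$ estimates (Theorems \ref{main} and \ref{pointwise}).
\item For $B\ge B_0(d)$, both $L^1$ bounds, capped at one, are sharp up to factors depending only on $d$, simultaneously in $\epsilon$, $\tau$ and $B$ (Theorem \ref{sharp}). In particular, for $d\ge3$ the systematic scan can amplify errors exponentially more than the random scan.
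\item Over a sufficiently large H\"older ball of order $s$, interpolation of order $s$ with mesh $1/n$ and the best cutoff has worst-case bias of order $n^{-s/2}$. Thinning restores the order $n^{-s}$. Without a cutoff, the worst-case bias does not tend to zero (Corollary \ref{holder} and Theorem \ref{gridsharp}).
\end{enumerate}

The first part of the argument applies to other Markov chains, reversible or not. It gives a bound with explicit constants in which only the spectral gap of a reference chain appears (Theorem \ref{general}). This covers, for instance, Metropolis chains with a cutoff and inexact evaluations.

Three restrictions should be kept in mind. Our error hypothesis is uniform and is on the scale of the joint density, so it differs from the hypothesis on kernels in \cite{DRB}. Choosing $\tau$ requires the order of magnitude of the normalizing constant. Finally, the results concern the invariant measure and do not say that the chain reaches it quickly.

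The proofs use the truncation method of De Giorgi and Stampacchia \cite{St}. The nonnegative cross term that we retain in the energy estimate is familiar from nonlocal equations \cite{CCV}, and the passage from a Poincar\'e inequality to exponential tails is classical \cite{GM}. Logarithmic bounds on the length of electrical flows in expanders \cite{KM,FKGS} are linear, reversible relatives of Theorem \ref{general}. Raising a density by a floor and correcting afterwards is the idea of defensive importance sampling \cite{He}. The points specific to this paper are that the cutoff yields an energy estimate in which the target does not appear, and that the order of the scan then determines the exact tail behaviour.

Section 2 describes the sampler, and Section 3 derives the equation satisfied by its invariant measure. Section 4 proves the upper bounds, and Section 5 transfers them to $\RR^d$. Section 6 constructs the examples that show sharpness.

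\section{Mathematical framework}

Let $D=[0,1]^d$ with $d\ge2$. We write $|A|$ for Lebesgue measure and identify absolutely continuous measures with their densities. The target $\pi$ is a bounded Borel probability density on $D$. A \emph{line} is always parallel to a coordinate axis, and coordinate indices are read modulo $d$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $d$.

The function $\kappa$ in \eqref{kappa} is nondecreasing on $[1,\infty)$, is at least $1$, and satisfies $\kappa(B^k)\le k\,\kappa(B)$ for $k\ge1$. We use these facts without comment.

\subsection{Griddy Gibbs transition with a cutoff}

We are given Borel functions $f_1,\dots,f_d$ with
\begin{equation}\label{error}
|f_i(x)-\pi(x)|\le\epsilon\qquad\text{for all } x\in D \text{ and all } i.
\end{equation}
In Griddy Gibbs sampling, $f_i$ is the interpolant of $\pi$ in the variable $x_i$. It is computed only on the line that the chain currently occupies, and it may take negative values. For a cutoff level $\tau\ge\epsilon>0$, set
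\[
\rho=\max(\pi,\tau),\qquad \rho_i=\max(f_i,\tau),\qquad a=\epsilon/\tau.
\]
Then $|\rho_i-\rho|\le\epsilon$ and $|\rho_i-\pi|\le\tau$. The transition $Q_i$ keeps all coordinates but the $i$th, which it redraws from the density $\rho_i/\int\rho_i\,dx_i$. The \emph{systematic scan} is $Q=Q_1Q_2\cdots Q_d$, as in \cite{DRB}. The \emph{random scan} is $Q=d^{-1}\sum_iQ_i$. We denote the invariant measure by $\eta$.

\subsection{Thinning}

Suppose that a step of $Q$ ends with an update of coordinate $i$ and arrives at $x$. The thinned sampler records $x$ with probability $f_i^+(x)/\rho_i(x)$, where $f_i^+=\max(f_i,0)$. The chain continues from $x$ whether or not it is recorded. For $\epsilon<1$, we denote by $\eta^*$ the stationary law of a state given that it is recorded.

\subsection{The place of the cutoff}

Fix smooth functions $b_1,b_2\ge0$ of integral $1/2$, supported in $D_1=(0,1/3)^d$ and $D_2=(2/3,1)^d$ respectively. They will be used again in Section 6. The densities $b_1+b_2$ and $(3b_1+b_2)/2$ are proportional on every line, and their $L^1$ distance is $1/2$. A scheme that uses the restriction of the target to a line only up to a positive factor produces the same chain for both. Its bias is therefore at least $1/4$ for one of them. This applies to any cutoff on the \emph{normalized} conditionals, which is why we cut off before normalizing.

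\section{Existence, uniqueness and structure of the invariant measure}

By a \emph{family} we mean a tuple $\phi=(\phi_1,\dots,\phi_d)$ of functions in $L^2(D)$ such that $\phi_i$ does not depend on $x_i$. Thus a family is a function on the set of lines. We show that $\eta$ is described by a family $v$, and then prove a Poincar\'e inequality for families.

Let $p_{ij}$ be the frequency with which an update of $i$ is followed by an update of $j$. For the systematic scan $p_{i,i+1}=1/d$ and the other entries vanish. For the random scan $p_{ij}=1/d^2$. In both cases all row and column sums equal $1/d$.

\subsection{The balance equation}

\begin{thm}\label{exist}
Either scan has a unique invariant probability measure $\eta$, to which it converges in total variation from every starting point. There is a family $v$, bounded above and away from zero, with $d^{-1}\sum_i\int v_i=1$, such that
\[
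\begin{array}{lll}
\eta\propto\rho_dv_d, & \eta^*\propto f_d^+v_d & \text{(systematic scan)},\\[2pt]
\eta\propto\sum_i\rho_iv_i, & \eta^*\propto\sum_if_i^+v_i & \text{(random scan)}.
\end{array}
\]
For every family $\phi$,
\begin{equation}\label{balance}
\sum_{i,j}p_{ij}\int\rho_iv_i\,(\phi_i-\phi_j)=0.
\end{equation}
\end{thm}

\begin{proof}
Let $R=\max_i\sup\rho_i/\tau$. Every conditional density lies in $[1/R,R]$, so $Q_1\cdots Q_d$ has a density in $[R^{-d},R^d]$. For the random scan, $Q^d\ge d^{-d}Q_1\cdots Q_d$. Doeblin's theorem gives existence, uniqueness and convergence, and $\eta$ is bounded below by a multiple of Lebesgue measure.

For the systematic scan it is clear that $\eta\le R^d$. For the random scan, let $\eta_I$ be the marginal on a nonempty set $I$ of coordinates. Updates outside $I$ do not change it, so
\[
\eta_I=\frac1{\#I}\sum_{i\in I}(\eta Q_i)_I\le\frac R{\#I}\sum_{i\in I}\eta_{I\setminus\{i\}}\otimes dx_i.
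\]
Induction on $\#I$ again gives $\eta\le R^d$.

The stationary law just after an update of coordinate $i$ is $\eta Q_1\cdots Q_i$ for the systematic scan and $\eta Q_i$ for the random scan. It has the form $\rho_iv_i$ with $v_i$ independent of $x_i$. The law just before that update is $d\sum_jp_{ji}\rho_jv_j$. The two laws have the same marginal on the other coordinates, that is,
\begin{equation}\label{linebalance}
v_i\int\rho_i\,dx_i=d\sum_jp_{ji}\int\rho_jv_j\,dx_i.
\end{equation}
Multiplying by $\phi_i$, integrating and summing over $i$ gives \eqref{balance}. Finally, multiply all $v_i$ by a common constant to normalize them.
\end{proof}

If all $\rho_i$ equal $\rho$, then $v\equiv1$. We therefore write
\[
v_i=1+a\,u_i,
\]
and the task is to bound $u$. Since $\sum_{i,j}p_{ij}(\phi_i-\phi_j)=0$ pointwise, \eqref{balance} is equivalent to
\begin{equation}\label{balanceu}
\sum_{i,j}p_{ij}\int\Big(\rho\,u_i+\frac{\rho_i-\rho}{a}\,v_i\Big)(\phi_i-\phi_j)=0.
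\end{equation}

\subsection{A Poincar\'e inequality}

Let $E$ be the set of lines, and let $[x]_i$ be the line through $x$ in direction $i$. Let $\nu$ be the law of $([X]_i,[X]_j)$, where $X$ is uniform on $D$ and $(i,j)$ is drawn independently from $(p_{ij})$. Both marginals of $\nu$ equal the measure $\mu$ given by $\int\phi\,d\mu=d^{-1}\sum_i\int\phi_i$. Put $\cD(\phi)=\frac12\sum_{i,j}p_{ij}\|\phi_i-\phi_j\|_2^2$.

\begin{lem}\label{poincare}
Every family satisfies $\gamma\Var_\mu(\phi)\le\cD(\phi)$, with $\gamma=1/(8d^2)$ for the systematic scan and $\gamma=1/(d+1)$ for the random scan.
\end{lem}

\begin{proof}
Let $M_k$ denote averaging over $x_1,\dots,x_k$. Since $M_k\phi_{k+1}=M_{k+1}\phi_{k+1}$, we have $\phi_1-\int\phi_d=\sum_{k<d}M_k(\phi_k-\phi_{k+1})$. Hence $\|\phi_i-\int\phi_d\|_2\le2\sum_k\|\phi_k-\phi_{k+1}\|_2$ for every $i$. For the systematic scan, the square of the right side is at most $8d^2\cD(\phi)$.

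For the random scan, let $\bar\phi=d^{-1}\sum_i\phi_i$. Then $\cD(\phi)=d^{-1}\sum_i\|\phi_i-\bar\phi\|_2^2$ and $\Var_\mu(\phi)=\cD(\phi)+\Var(\bar\phi)$. The Efron--Stein inequality gives $\Var(\bar\phi)\le\sum_i\|\bar\phi-\phi_i\|_2^2=d\,\cD(\phi)$.
\end{proof}

\section{Sensitivity of invariant measures}

We first prove an energy estimate for general Markov chains, which gives exponential tails for $u$. We then use the order of the scan to improve these tails, and deduce the bounds on the bias.

\subsection{An energy estimate for general chains}

In this subsection $E$ is any standard Borel space, and $\nu$ is a probability measure on $E\times E$ with both marginals equal to $\mu$. One may think of $\nu$ as the stationary law of two consecutive states of a reference chain. Write $\Delta\phi=\phi(\xi)-\phi(\zeta)$ for $(\xi,\zeta)\in E\times E$. We assume the following.
\begin{itemize}
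\item[(H1)] For some $0<\gamma\le1$ and all bounded $\phi$, $\ \gamma\Var_\mu(\phi)\le\frac12\int(\Delta\phi)^2d\nu$.
\item[(H2)] $J$ and $F$ are finite nonnegative measures on $E\times E$. The two marginals of $J$ are equal, and for some function $g$,
\[
F=J+\epsilon g\,\nu,\qquad J\ge\tau\max(1,g^2)\,\nu.
\]
\end{itemize}
As before, $a=\epsilon/\tau$. The last two conditions hold with $|g|\le1$ whenever $J\ge\tau\nu$ and $|F-J|\le\epsilon\nu$. They also allow larger errors where $J$ is larger.

\begin{lem}\label{energy}
Assume (H1), (H2) and $a\le\sqrt\gamma/8$. Let $v=1+au\ge0$ be bounded, with $\int v\,d\mu=1$, and suppose that $v(\xi)F(d\xi,d\zeta)$ has equal marginals. Let $w$ be $u$ or $-u$, and put
\[
m(t)=\mu\{w>t\},\qquad h(t)=\int(w-t)_+\,d\mu.
\]
Then, for $3/\sqrt\gamma\le t\le1/a$ and with norms in $L^2(\mu)$:
\begin{itemize}
\item[(a)] $\|u\|^2\le4/\gamma$ and $\int(\Delta u)^2dJ\le6\tau$;
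\item[(b)] $\|(w-t)_+\|^2\le81\,m(t)/\gamma$;
\item[(c)] if $t=(3+18k)/\sqrt\gamma$ for an integer $k\ge0$, then $\|(w-t)_+\|\le9\cdot2^{-k}/\sqrt\gamma$;
\item[(d)] if $|g|\le1$, then $\int(t-w(\xi))_+\,(w(\zeta)-t)_+\,d\nu\le6\,h(t)$.
\end{itemize}
\end{lem}

\begin{proof}
For bounded $\phi$ we have $\int v(\xi)\Delta\phi\,dF=0$ and $\int\Delta\phi\,dJ=0$. Hence, for every real $t$,
\begin{equation}\label{test}
\frac1\tau\int(w(\xi)-t)\,\Delta\phi\,dJ\le\int|g|\,v(\xi)\,|\Delta\phi|\,d\nu.
\end{equation}
Set $\cE(\phi)=\frac1{2\tau}\int(\Delta\phi)^2dJ$. Since $J$ has equal marginals, $\cE(\phi)=\frac1\tau\int\phi(\xi)\Delta\phi\,dJ$. By (H1) and (H2),
\[
\gamma\Var_\mu(\phi)\le\cE(\phi),\qquad\int g^2(\Delta\phi)^2d\nu\le2\cE(\phi).
\]

Take $\phi=w$ and $t=0$ in \eqref{test}. The Cauchy--Schwarz inequality gives $\cE(u)\le\|v\|\sqrt{2\cE(u)}$. As $\int u\,d\mu=0$, we obtain
\[
\gamma\|u\|^2\le\cE(u)\le2\|v\|^2=2+2a^2\|u\|^2.
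\]
Since $a^2\le\gamma/64$, this implies (a).

Now let $t$ be in the stated range, and take $\phi=(w-t)_+$. Put $\psi=(t-w)_+$ and $\cG=\frac1\tau\int\psi(\xi)\phi(\zeta)\,dJ$. Since $w-t=\phi-\psi$ and $\phi\psi=0$, the left side of \eqref{test} is $\cE(\phi)+\cG$. On the right side we use
\[
v\le1+at+a\phi+a\psi\le2+a\phi+a\psi,\qquad\psi(\xi)|\Delta\phi|=\psi(\xi)\phi(\zeta).
\]
This gives
\[
\cE(\phi)+\cG\le2\int|g\,\Delta\phi|\,d\nu+a\|\phi\|\sqrt{2\cE(\phi)}+a\cG.
\]
By (a), $m(t)\le1/2$, so $\|\phi\|^2\le2\Var_\mu(\phi)\le2\cE(\phi)/\gamma$. The last two terms are therefore at most $\frac14(\cE(\phi)+\cG)$, and
\begin{equation}\label{cacc}
\cE(\phi)+\cG\le3\int|g\,\Delta\phi|\,d\nu.
\end{equation}
If $|g|\le1$, the right side is at most $6h(t)$, which proves (d). In general, $\Delta\phi$ vanishes outside a set of $\nu$-measure at most $2m(t)$, so the right side of \eqref{cacc} is at most $6\sqrt{m(t)\cE(\phi)}$. Thus $\cE(\phi)\le36\,m(t)$, and (b) follows. By (b) and Chebyshev's inequality, $m(t+18/\sqrt\gamma)\le m(t)/4$. Iterating this and applying (b) once more proves (c).
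\end{proof}

We will repeatedly use that normalizing a nonzero finite measure at most doubles its $L^1$ distance from a given probability measure.

\begin{thm}[General chains]\label{general}
Let $P$ be a Markov kernel on $E$ with an invariant probability measure $\pi\ll\mu$ such that $\|d\pi/d\mu\|_{L^2(\mu)}\le B$. Assume (H1) and (H2) with $J=\pi(d\xi)P(\xi,d\zeta)$, and write $F=F_1(d\xi)Q(\xi,d\zeta)$ with $Q$ a Markov kernel. Then every invariant probability measure $\eta$ of $Q$ that has a bounded density with respect to $F_1$ satisfies
\[
\|\eta-\pi\|_1\le\frac{100}{\sqrt\gamma}\,\frac\epsilon\tau\,\log(eB).
\]
\end{thm}

\begin{proof}
Let $k=\lceil\log_2B\rceil$ and $S=(3+18k)/\sqrt\gamma$. If $aS>1$ or $a>\sqrt\gamma/8$, the right side exceeds $2$ and there is nothing to prove. Otherwise write $\eta\propto vF_1$ with $\int v\,d\mu=1$. Lemma \ref{energy}(c) gives
\[
\int|u|\,d\pi\le S+B\,\|(|u|-S)_+\|\le S+18/\sqrt\gamma.
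\]
Since $J$ has mass one, $\tau\le1$ and $\int g^2d\nu\le1/\tau$. Also $\|v\|\le2$. Hence
\[
\|vF_1-\pi\|_1\le a\int|u|\,d\pi+\epsilon\int|g|\,v(\xi)\,d\nu\le a\,(23+18k)/\sqrt\gamma.
\]
Normalizing gives the result.
\end{proof}

No convergence property of $P$ was used. For a Metropolis chain, the reference chain is the proposal.

\begin{cor}[Inexact Metropolis chains]
Let $\pi$ be a bounded probability density on $D$, and let $\epsilon\le\tau\le1$. Let $k(x,y)$ be a bounded symmetric transition density on $D$ with spectral gap at least $\gamma\in(0,1]$. Accept a proposal from $x$ to $y$ with probability $\min\{1,\max(\hat\pi_y,\tau)/\max(\hat\pi_x,\tau)\}$, where $\hat\pi_x,\hat\pi_y$ are within $\epsilon$ of $\pi(x),\pi(y)$. These estimates may be drawn afresh at each step from a law depending on $(x,y)$. Then every invariant probability measure $\eta$ satisfies
\[
\|\eta-\pi\|_1\le2\tau+\frac C{\sqrt\gamma}\,\frac\epsilon\tau\,\log(e\|\pi\|_2)
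\]
with an absolute constant $C$.
\end{cor}

\begin{proof}
Let $P$ be the exact Metropolis kernel for $\rho=\max(\pi,\tau)$, and let $Q$ be the inexact one. Make $P$, $Q$ and the proposal lazy with probability $1/2$. This halves the gap and changes no invariant measure. Let $\nu$ be the stationary pair law of the lazy proposal, and put $J=\rho(x)dx\,P(x,dy)$ and $F=\rho(x)dx\,Q(x,dy)$. Then $J\ge\tau\nu$. With $\hat\rho=\max(\hat\pi,\tau)$,
\[
\Big|\frac{\rho(x)}{\hat\rho_x}\min(\hat\rho_x,\hat\rho_y)-\min(\rho(x),\rho(y))\Big|\le2\epsilon.
\]
So $|F-J|\le2\epsilon\nu$ off the diagonal and, by integrating over $y$, also on it. The acceptance probability is bounded below and $k$ is bounded, so the invariance equation shows that $\eta$ has a bounded density. Divide $J$ and $F$ by $\int\rho$, apply Theorem \ref{general}, and use $\|\rho/\!\int\rho-\pi\|_1\le2\tau$.
\end{proof}

\subsection{Tail estimates for the two scans}

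We return to the Griddy Gibbs sampler, with $E$, $\nu$ and $\gamma$ as in Section 3.2. Define $J$ and $F$ in the same way as $\nu$, but weighting the outcome $(X,i,j)$ by $\rho(X)$ and by $\rho_i(X)$ respectively. Then $J$ has equal marginals, $J\ge\tau\nu$ and $|F-J|\le\epsilon\nu$. Equation \eqref{balance} says that $v(\xi)F(d\xi,d\zeta)$ has equal marginals. Thus Lemma \ref{energy} applies with $|g|\le1$.

The next lemma is the main step. Its constants do not involve $\pi$ at all.

\begin{lem}\label{tails}
There is $C=C(d)$ such that for all $\lambda\ge1$, if $S=C\kappa(\lambda)$ and $aS\le1$, then
\[
\|(|u_i|-S)_+\|_2\le1/\lambda\qquad\text{for all } i.
\]
The same holds with $S=C\gamma^{-1/2}\log(2d\lambda)$ and an absolute constant $C$.
\end{lem}

\begin{proof}
We take $C$ so large that $aS\le1$ implies $a\le\sqrt\gamma/8$. The last assertion follows from Lemma \ref{energy}(c), because $\|\phi_i\|_2\le\sqrt d\,\|\phi\|_{L^2(\mu)}$ and $\gamma\ge1/(8d^2)$.

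For the first assertion we may assume that $\lambda$ is large in terms of $d$. Let $w=\pm u$, and let $h$ be as in Lemma \ref{energy}. By part (a) of that lemma, there is an integer $t_0\ge3/\sqrt\gamma$, depending only on $d$, such that $|\{w_i>t_0\}|\le1/2$ for all $i$. Since $m(t)\le h(t-1)$, parts (b) and (d) give, for $t_0\le t\le1/a$,
\begin{align}
\|(w_i-t)_+\|_2^2&\le C_0\,h(t-1),\qquad C_0=81d/\gamma,\label{A}\\
\int(t-w_j)_+(w_i-t)_+&\le6d^2\,h(t)\qquad\text{whenever } p_{ji}>0.\label{B}
\end{align}
By \eqref{A}, it suffices to find $T\in[t_0,C\kappa(\lambda)]$, depending only on $d$, $\lambda$ and the scan, such that $aT\le1$ implies $h(T)\le\lambda^{-3}$.

\medskip
\emph{Systematic scan, and both scans when $d=2$.} Here we use \eqref{B} only for $j=i-1$. Fix $G\ge e$, put $C_1=384\,d^4C_0$, and define
\[
\ell_1=24d^2,\qquad\ell_{k+1}=\ell_k+1+\lceil C_1G^{\ell_k+2}\rceil.
\]
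We claim that for all integers $0\le T\le1/a$,
\begin{equation}\label{claim}
h(T)\le h(0)\,G^{\,t_0+\ell_{d-1}-T}.
\end{equation}
Let $t\in\{0,\dots,T\}$ maximize $h(t)G^t$. If $h(t)=0$ or $t<t_0+\ell_{d-1}$, then \eqref{claim} holds. Suppose that neither is the case. By maximality,
\begin{equation}\label{regular}
h(t-\ell)\le G^\ell h(t)\qquad\text{for } \ell=0,\dots,t.
\end{equation}
Choose $i$ with $H:=\int(w_i-t)_+\ge h(t)>0$.

We follow the scan backwards under Lebesgue measure. Let $X$ and $X'$ be independent and uniform on $D$. Put $Z^0=X$, and obtain $Z^{k+1}$ from $Z^k$ by replacing coordinate $i-k$ with that of $X'$. Each $Z^k$ is uniform, and $Z^d=X'$. For $0\le k\le d-1$ let
\[
U_k=w_{i-k}(Z^k)=w_{i-k}(Z^{k+1}).
\]
Then $(U_k,U_{k+1})$ has the law of $(w_{i-k}(X),w_{i-k-1}(X))$, and $U_{d-1}$ is independent of $U_0$. Put $Y=(U_0-t)_+$, so that $\EE Y=H$, and put $A_k=\{U_k>t-\ell_k\}$.

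The events $A_1^c$, $A_k\setminus A_{k+1}$ for $1\le k\le d-2$, and $A_{d-1}$ cover the sample space. By \eqref{B},
\[
\EE[Y;A_1^c]\le6d^2h(t)/\ell_1\le H/4.
\]
For $1\le k\le d-2$, apply \eqref{B} at the level $t-\ell_k-1\ge t_0$ and use \eqref{regular}:
\[
\PP(A_k\setminus A_{k+1})\le\frac{6d^2\,h(t-\ell_k-1)}{\ell_{k+1}-\ell_k-1}\le\frac{6d^2\,h(t)}{C_1G}.
\]
By \eqref{A} and \eqref{regular}, $\EE Y^2\le C_0Gh(t)$. The Cauchy--Schwarz inequality then gives $\EE[Y;A_k\setminus A_{k+1}]\le H/(8d)$. Finally, $\EE[Y;A_{d-1}]\le H/2$ by independence, because $t-\ell_{d-1}\ge t_0$. Adding these bounds gives $H\le7H/8$. This contradiction proves \eqref{claim}.

If $d=2$, then $\ell_{d-1}$ does not depend on $G$. Taking $T=t_0+\ell_1+1$ and letting $G\to\infty$ gives $h(T)=0$.

Let $d\ge3$. There is $C_2=C_2(d)$ with $\ell_2\le G^{C_2}$. For $k\ge2$ we have $\ell_k\ge G$, and hence $\log\ell_{k+1}\le C\ell_k^2$. Choose $G=L_{d-2}(\lambda)^{1/(3C_2)}$. For large $\lambda$, induction gives
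\[
\ell_k\le L_{d-k}(\lambda)^{1/3}\qquad(2\le k\le d-1),
\]
since $CL_{d-k}(\lambda)^{2/3}\le\frac13L_{d-k}(\lambda)$. Thus $\ell_{d-1}\le(\log\lambda)^{1/3}$, while $\log G=L_{d-1}(\lambda)/(3C_2)$. The integer $T=\lceil t_0+\ell_{d-1}+4\log\lambda/\log G\rceil$ is therefore at most $C\kappa(\lambda)$. As $h(0)\le2/\sqrt\gamma$, \eqref{claim} gives $h(T)\le\lambda^{-3}$.

\medskip
\emph{Random scan, $d\ge3$.} Now \eqref{B} holds for all pairs. Let $t_0\le t\le1/a$, choose $i$ with $H=\int(w_i-t)_+\ge h(t)$, and put
\[
\ell=12d^3,\qquad A=\bigcap_j\{w_j>t-\ell\}.
\]
By \eqref{B}, the integral of $(w_i-t)_+$ over $A^c$ is at most $6d^3h(t)/\ell\le H/2$. Hence $H/2\le\|(w_i-t)_+\|_2\,|A|^{1/2}$. Since $w_j$ does not depend on $x_j$, the Loomis--Whitney inequality \cite{LW} gives
\[
|A|^{d-1}\le\prod_j|\{w_j>t-\ell\}|\le\big(d\,h(t-\ell-1)\big)^d.
\]
Together with \eqref{A}, this yields
\[
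h(t)\le C_3\,h(t-\ell-1)^{1+\beta},\qquad\beta=\frac1{2(d-1)},
\]
for some $C_3=C_3(d)\ge1$. Since $h(t)\le\int w^2d\mu/t\le4/(\gamma t)$, there is $t_1=t_1(d)\ge t_0$ with $C_3^{1/\beta}h(t_1)\le1/e$. Iteration gives
\[
h\big(t_1+k(\ell+1)\big)\le\exp\big(-(1+\beta)^k\big)
\]
as long as the argument is at most $1/a$. The right side is at most $\lambda^{-3}$ for some $k\le CL_2(\lambda)$.
\end{proof}

\subsection{Convergence results}

\begin{thm}[$L^1$-estimate]\label{main}
Let $\pi$ be a bounded probability density on $D$ with $\|\pi\|_2\le B$. Assume \eqref{error} and $\epsilon\le\tau\le1/8$. Then, for either scan,
\[
\|\eta-\pi\|_1\le6\tau+C\,\kappa(B)\,\frac\epsilon\tau,\qquad\|\eta^*-\pi\|_1\le C\,\kappa(B)\,\frac\epsilon\tau,
\]
where $C$ depends only on $d$. Both bounds hold with an absolute constant $C$ if $\kappa(B)$ is replaced by $d\log(2dB)$ for the systematic scan, or by $\sqrt d\,\log(2dB)$ for the random scan.
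\end{thm}

\begin{proof}
Let $S$ be either of the levels in Lemma \ref{tails} for $\lambda=B$. If $aS>1$, the bounds are trivial. Otherwise
\[
\int\pi|u_i|\le S+\|\pi\|_2/B\le S+1,\qquad\int v_i\le1+a(S+1)\le3.
\]
Since $|\rho_i-\pi|\le\tau$ and $|f_i^+-\pi|\le\epsilon$, it follows that
\[
\|\rho_iv_i-\pi\|_1\le3\tau+a(S+1),\qquad\|f_i^+v_i-\pi\|_1\le3\epsilon+a(S+1).
\]
Take $i=d$ or average over $i$, as in Theorem \ref{exist}, then normalize and use $\epsilon\le a$.
\end{proof}

\begin{rem}
Since $0\le\rho_i-f_i^+\le\tau$, the same estimates show that thinning discards a fraction at most $\tau+O(a\kappa(B))$ of the output in stationarity.
\end{rem}

\begin{thm}[Pointwise and $L^p$-estimates]\label{pointwise}
Under the assumptions of Theorem \ref{main}, let $\Gamma=\kappa(\sup\pi/\tau)\,\epsilon/\tau$. There are $c,C$, depending only on $d$, such that if $\Gamma\le c$, then
\[
\Big|\frac{\eta}{\rho/\!\int\rho}-1\Big|\le C\,\Gamma\qquad\text{almost everywhere},
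\]
and for $1\le p\le\infty$,
\[
\|\eta-\pi\|_p\le C(\tau+\Gamma)\|\pi\|_p,\qquad\|\eta^*-\pi\|_p\le C\,\Gamma\,\|\pi\|_p.
\]
\end{thm}

\begin{proof}
Let $M=\max_i\|u_i\|_\infty$, which is finite. Since $|\rho_j/\rho_i-1|\le2a$, equation \eqref{linebalance} gives
\[
\Big|u_i-d\sum_jp_{ji}\,Q_iu_j\Big|\le2(1+aM).
\]
The weights $d\,p_{ji}$ sum to one over $j$, and $d\,p_{i-1,i}\ge1/d$. Hence
\[
|u_i|\le d^{-1}Q_i|u_{i-1}|+(1-d^{-1})M+2(1+aM).
\]
Iterating $d$ times, we obtain
\[
|u_i|\le d^{-d}\,Q_iQ_{i-1}\cdots Q_{i-d+1}|u_i|+(1-d^{-d})M+4(1+aM).
\]
The kernel in this formula has density at most $R^d$, where $R=2\sup\pi/\tau$. Apply Lemma \ref{tails} with $\lambda=R^d$, which is possible for small $c$. The kernel then maps $|u_i|$ to a function bounded by $S+1$. Thus $M\le S+1+4d^d(1+aM)$, and for small $c$ we get $aM\le C\Gamma$.

So $v_i=1+O(\Gamma)$ and $\rho_i/\rho=1+O(\Gamma)$ uniformly. All the assertions now follow from Theorem \ref{exist}, together with $|\rho-\pi|\le\tau$, $|f_i^+-\pi|\le\epsilon$ and $\|\pi\|_p\ge1$.
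\end{proof}

To specialize to a grid, fix $s>0$. An \emph{interpolation scheme of order $s$} is a sequence of linear maps $I_n\varphi=\sum_{k=0}^n\varphi(k/n)\,e_{n,k}$, with bounded Borel functions $e_{n,k}$ on $[0,1]$, such that
\[
\sup|I_n\varphi-\varphi|\le C_I\,n^{-s}\|\varphi\|_{C^s}.
\]
Piecewise polynomial interpolation of a fixed degree at least $s-1$ is an example. Let $f_i$ be obtained by applying $I_n$ to $\pi$ in the variable $x_i$. Let $\cH(s,\Lambda)$ be the set of all probability densities on $D$ with H\"older norm $\|\pi\|_{C^s}\le\Lambda$. Theorem \ref{main} applies with $\epsilon=C_I\Lambda n^{-s}$ and $B=\Lambda$, and gives the following.

\begin{cor}\label{holder}
Let $\epsilon_n=C_I\Lambda\,\kappa(\Lambda)\,n^{-s}$, and suppose that $\epsilon_n\le1/64$. For every $\pi\in\cH(s,\Lambda)$ and either scan,
\[
\|\eta-\pi\|_1\le C\sqrt{\epsilon_n}\quad\text{if }\tau=\sqrt{\epsilon_n},\qquad
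\|\eta^*-\pi\|_1\le C\epsilon_n\quad\text{if }\tau=1/8.
\]
\end{cor}

\section{Extension to distributions with non-compact support}

On $\RR^d$, the constant cutoff is replaced by a multiple of a product density, such as a prior. The domain need not be truncated.

\begin{cor}
Let $q(x)=\prod_iq_i(x_i)$, where the $q_i$ are positive continuous probability densities on $\RR$. Let $\pi$ be a probability density with $\pi/q$ bounded and $\int\pi^2/q\le B^2$. Suppose that $|f_i-\pi|\le\epsilon q$, and define the sampler using $\rho_i=\max(f_i,\tau q)$, where $\epsilon\le\tau\le1/8$. Then the conclusions of Theorem \ref{main} hold.
\end{cor}

\begin{proof}
Apply the distribution function of $q_i$ to the $i$th coordinate. This maps lines to lines and preserves $L^1$ distances between measures. It turns the sampler into that of Section 2, with target $\pi/q$ and approximations $f_i/q$ expressed in the new coordinates.
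\end{proof}

\section{Extremal examples}

We first show that the factor $\kappa(B)$ cannot be improved under hypothesis \eqref{error}. We then show that the rates in $n$ in Corollary \ref{holder} cannot be improved for actual interpolation schemes.

\subsection{Sharpness of the $L^1$-estimate}

The mechanism is that a thin set of high density forces $u$ to be almost constant on the lines that meet it. The following lemma shows that prescribed small bundles of lines can be tied together in this way. The perturbation is very simple: one coordinate is updated using $\pi-\epsilon$, and the others are updated exactly.

Set $N=d+8$, and fix a constant $C_*$ depending only on $d$. Let $K$ be an integer that is large in terms of $d$. A \emph{design} consists of the following data.
\begin{itemize}
\item A partition of $[0,1]$ into $K+1$ intervals whose shortest length $\delta$ satisfies $\kappa(1/\delta)\le C_*K$. A product of $d$ of these intervals is a \emph{cell}.
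\item A set of at most $dK$ labels $\alpha$, two distinct labels $\alpha_+,\alpha_-$, and a direction $i_0$.
\item Sets $A_{\alpha,i}$, possibly empty, each of which is both a union of cells and a union of lines in direction $i$. For fixed $i$ they are disjoint, and $\sum_i|A_{\alpha,i}|\le C_*K^{-N}$ for each $\alpha$.
\end{itemize}

\begin{lem}\label{wiring}
There are $c,C$, depending only on $d$, with the following property. Given a design, $\tau\le1/8$ and $aK\le c$, there is a probability density $\pi$ with $2\tau\le\pi\le\delta^{-C}$ for which the sampler with $f_{i_0}=\pi-\epsilon$ and $f_i=\pi$ $(i\ne i_0)$ satisfies (a)--(d) below. Here $V_\alpha$ are suitable numbers, and $y_i=2u_i-\mathbf 1_{\{i=i_0\}}v_i$.
\begin{itemize}
\item[(a)] $|u_i|\le CK$ and $1/2\le v_i\le3/2$.
\item[(b)] The mean of $u_i$ over any cell contained in $A_{\alpha,i}$ is $V_\alpha+O(K^{-3})$.
\item[(c)] For each $\alpha$, $\ \sum_{i,j}p_{ji}\int_{A_{\alpha,i}}(y_i-y_j)=O(K^{-3}\delta^d)$.
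\item[(d)] $\eta^*=\eta$ and $\|\eta-\pi\|_1\ge c\,a\,(|V_{\alpha_+}-V_{\alpha_-}|-C)$.
\end{itemize}
\end{lem}

\begin{proof}
At one end of the longest interval, place consecutive intervals $T_\alpha$, one for each label, of length $\delta'=\delta^dK^{-N-1}$. A product of intervals of the refined partition will be called a \emph{box}. There are $O(K^d)$ boxes, each of volume at least $(\delta')^d\ge\delta^{C}$. Call a coordinate of a point \emph{special} if it lies in some $T_\alpha$. The set $\Theta$ of points with a special coordinate has $|\Theta|=O(\delta^dK^{-N})$.

Let $W_\alpha$ consist of the points $x\in\Theta$ all of whose special coordinates lie in $T_\alpha$, and for which one of the following holds:
\begin{itemize}
\item at least two coordinates are special;
\item only one coordinate, say the $i$th, is special, and $x\in A_{\alpha,i}$.
\end{itemize}
This is a union of boxes. Let $\tilde A_{\alpha,i}$ be the union of the lines in direction $i$ that meet $W_\alpha$. We need three facts.

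First, $\tilde A_{\alpha,i}$ and $A_{\alpha,i}$ coincide outside $\Theta$, by the definition of $W_\alpha$. Second, no line meets two different sets $W_\alpha$ and $W_{\alpha'}$. Indeed, the fixed coordinates of such a line could not be special, so a line in direction $i$ would lie in both $A_{\alpha,i}$ and $A_{\alpha',i}$. Third, every point of $W_\alpha$ is joined to the box $T_\alpha^d$ by at most $d$ moves along lines, with all intermediate points in $W_\alpha$: move the remaining coordinates into $T_\alpha$ one at a time.

Let $\pi=2\tau+\sigma$, where $\sigma\ge0$ is constant on boxes and is defined as follows. Put mass $1/4$ on each of $T_{\alpha_+}^d$ and $T_{\alpha_-}^d$. Divide the remaining mass $1/2-2\tau\ge1/4$ equally among all boxes of $\bigcup_\alpha W_\alpha$. Then $\pi\le\delta^{-C}$. Also $f_i\ge\tau$, so $\rho=\pi$, $\rho_i=f_i$ and $\eta^*=\eta$.

The updates preserve the densities that are constant on boxes, and act on them as a finite Markov chain. By uniqueness of $\eta$, the $u_i$ are constant on boxes. Apply Lemma \ref{tails} with $\lambda=(\delta')^{-d}$. Then $S\le CK$, and $|u_i|\le S+1$ because each box has volume at least $1/\lambda$. For small $c$ this proves (a).

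Equation \eqref{balanceu} now reads
\begin{equation}\label{wire}
\sum_{i,j}p_{ij}\int\sigma u_i(\phi_i-\phi_j)+\tau\sum_{i,j}p_{ij}\int y_i(\phi_i-\phi_j)=0.
\end{equation}
Take $\phi_i=u_i\mathbf 1_{\tilde A_{\alpha,i}}$. By the second fact, the first sum equals
\[
\frac12\sum_{i,j}p_{ij}\int_{W_\alpha}\sigma\,(u_i-u_j)^2.
\]
By (a) and the first fact, the second sum is $O(K^{2-N})$. Each box of $W_\alpha$ has $\sigma$-mass at least $cK^{-d}$, and $p_{i,i+1}\ge d^{-2}$. Hence $|u_i-u_j|=O(K^{(d+2-N)/2})=O(K^{-3})$ on $W_\alpha$, for all $i,j$. Let $V_\alpha$ be the value of $u_d$ on $T_\alpha^d$. Since $u_j$ is constant along lines in direction $j$, the third fact gives
\[
u_i=V_\alpha+O(K^{-3})\qquad\text{on }\tilde A_{\alpha,i}.
\]
Every cell has volume at least $\delta^d$, and $K|\Theta|=O(K^{-3}\delta^d)$. This proves (b).

Next take $\phi_i=\mathbf 1_{\tilde A_{\alpha,i}}$ in \eqref{wire}. The first sum vanishes, because all the $\phi_i$ agree wherever $\sigma>0$. The second sum can be rearranged as $\sum_{i,j}p_{ji}\int_{\tilde A_{\alpha,i}}(y_i-y_j)$. Replacing $\tilde A_{\alpha,i}$ by $A_{\alpha,i}$ changes it by $O(K|\Theta|)$, which proves (c).

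Finally, $\eta/\pi$ takes constant values $z_\pm$ on the boxes $T_{\alpha_\pm}^d$, and
\[
\frac{z_+}{z_-}=\frac{1+aV_{\alpha_+}+O(a)}{1+aV_{\alpha_-}+O(a)},
\]
with numerator and denominator in $[1/4,2]$. Each of these boxes has $\pi$-mass at least $1/4$, so $\|\eta-\pi\|_1\ge\frac14(|z_+-1|+|z_--1|)$. This implies (d).
\end{proof}

Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. The family $\chi_i(x)=\prod_{l\ne i}\chi(x_l)$ equals $1$ on $D_1$ and $0$ on $D_2$.

\begin{thm}[Sharpness]\label{sharp}
There are $B_0,c>0$, depending only on $d$, such that for $B\ge B_0$, $0<\epsilon\le\tau\le1/8$ and either scan,
\[
\sup\|\eta-\pi\|_1\ge c\min\Big\{1,\ \tau+\kappa(B)\frac\epsilon\tau\Big\},\qquad
\sup\|\eta^*-\pi\|_1\ge c\min\Big\{1,\ \kappa(B)\frac\epsilon\tau\Big\}.
\]
The suprema are over probability densities $\pi\le B$ and approximations satisfying \eqref{error}.
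\end{thm}

\begin{proof}
\emph{The term $\tau$.} If $f_i=\pi=b_1+b_2$, then $\eta=\rho/\!\int\rho$. This measure gives mass at least $c\tau$ to $\{\pi=0\}$.

\medskip
\emph{The term $\epsilon/\tau$.} Let $\pi=(1-2\tau)(b_1+b_2)+2\tau$ and $\pi'=\pi+\frac a2(1-2\tau)b_1$, and set
\[
f_i=\frac{\pi'}{1+a\chi_i/2}=(1-2\tau)(b_1+b_2)+\frac{2\tau}{1+a\chi_i/2}.
\]
Then \eqref{error} holds and $f_i\ge\tau$. Since $\chi_i$ does not depend on $x_i$, the chain is the exact Gibbs sampler for $\pi'$. Hence $\eta=\eta^*=\pi'/\!\int\pi'$, which is at distance at least $ca$ from $\pi$.

This proves the theorem whenever $\kappa(B)$ is bounded by a constant depending on $d$, and in particular for $d=2$. In the remaining cases $d\ge3$, and we may take $K=\lfloor c_1\kappa(B)\rfloor$ large, where $c_1=c_1(d)$ is small. We will give designs for which the density of Lemma \ref{wiring} is at most $B$ and $V_{\alpha_+}-V_{\alpha_-}\ge cK$. If $aK$ is too large for that lemma, we decrease $\epsilon$ until it applies. Part (d) then gives a bias of at least $c\min\{1,aK\}$, as required.

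\medskip
\emph{Random scan.} Take intervals $Z_1,\dots,Z_K$ of lengths $r_1=K^{-N}$ and $r_{k+1}=r_k^d$, together with one remaining interval. Put $Z_0=Z_{K+1}=\emptyset$. The labels are $0,\dots,K$, with $\alpha_-=0$, $\alpha_+=K$ and $i_0=1$. Define
\[
A_{\alpha,1}=\{x_l\in Z_\alpha\text{ for all }l\ne1\},\qquad
A_{\alpha,j}=\{x_l\in Z_{\alpha+1}\text{ for all }l\ne1,j\}\quad(j\ge2).
\]
Since $d\ge3$, these sets are disjoint for each fixed direction and have measure at most $K^{-N}$. Also $\log\log(1/\delta)\le CK$. So this is a design, and $\delta^{-C}\le B$ if $c_1$ is small.

For $\alpha\ge1$ and $j\ge2$ we have $A_{\alpha,1}\subset A_{\alpha-1,j}$, $|A_{\alpha,1}|=r_\alpha^{d-1}$ and $|A_{\alpha,j}|\le r_\alpha^d$. Divide the identity in Lemma \ref{wiring}(c) by $r_\alpha^{d-1}$. The terms with $i\ge2$ contribute $O(Kr_\alpha)=O(K^{-3})$. By (a) and (b), the terms with $i=1$ give
\[
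2(V_\alpha-V_{\alpha-1})\ge\tfrac12-O(K^{-3}).
\]
Hence $V_K-V_0\ge K/5$.

\medskip
\emph{Systematic scan.} Let $G=\max\{3,\lceil L_{d-3}(K)\rceil\}$. Define integers $0=\ell_{d-1}<\ell_{d-2}<\dots<\ell_1$ by
\[
\ell_{i-1}=\ell_i+\min\{G^{\ell_i},K\}\qquad(2\le i\le d-1).
\]
Thus $\ell_{d-2}=1$. Downward induction shows that, for $i\le d-2$, the number $G^{\ell_i}$ is at least the minimum of $K$ and the $(d-2-i)$-fold exponential of $G$. In particular $G^{\ell_1}\ge K$.

Take intervals $Z_1,\dots,Z_K$ of lengths $r_k=K^{-N}G^{-k}$, together with one remaining interval. Put $Z_k=\emptyset$ and $r_k=0$ for all other $k$. The labels are the integers from $\alpha_-=1-\ell_1$ to $\alpha_+=K$, and $i_0=d-1$. Define
\[
A_{\alpha,i}=\{x_d\in Z_{\alpha+\ell_i}\}\quad(i<d),\qquad A_{\alpha,d}=\emptyset.
\]
There are at most $dK$ labels, and $K\le\log(1/\delta)\le CKL_{d-2}(K)$. So $\kappa(1/\delta)\le CK$, and this is a design. Since $KL_{d-2}(K)\le c_1\log B$, we have $\delta^{-C}\le B$ if $c_1$ is small. Consecutive $\ell_i$ differ by at most $K$, so for every label at least one $r_{\alpha+\ell_i}$ is positive.

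Let $V_*=\int u_d$. Consider a nonempty slab $A_{\alpha,i}$. The mean of $u_{i-1}$ over it is $V'_{\alpha,i}+O(K^{-3})$, where
\[
V'_{\alpha,1}=V_*,\qquad V'_{\alpha,i}=V_{\alpha-(\ell_{i-1}-\ell_i)}\quad(i\ge2).
\]
For $i=1$ this holds because $u_d$ does not depend on $x_d$, and for $i\ge2$ it is Lemma \ref{wiring}(b). Part (c) and $v_{d-1}\ge1/2$ now give
\begin{equation}\label{recursion}
\sum_{i<d}r_{\alpha+\ell_i}\big(V_\alpha-V'_{\alpha,i}+CK^{-3}\big)\ge\frac{r_\alpha}4,
\end{equation}
where terms with zero weight are omitted. For $\alpha=\alpha_-$ only the term $i=1$ is present, and (c) gives $V_{\alpha_-}=V_*+O(K^{-3})$.

We compare $V$ with $U_\alpha=V_*+\max(\alpha,0)/(4d)$. Define $U'_{\alpha,i}$ from $U$ in the same way, with $U'_{\alpha,1}=V_*$. If $\alpha\le0$, then $U_\alpha-U'_{\alpha,i}=0$. If $\alpha\ge1$, then $U_\alpha-U'_{\alpha,i}\le G^{\ell_i}/(4d)$, because $\ell_{i-1}-\ell_i\le G^{\ell_i}$ and $K\le G^{\ell_1}$. Moreover $r_{\alpha+\ell_i}G^{\ell_i}\le r_\alpha$ for $\alpha\ge1$. In both cases,
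\[
\sum_{i<d}r_{\alpha+\ell_i}(U_\alpha-U'_{\alpha,i})\le\frac{r_\alpha}4.
\]
Subtracting this from \eqref{recursion}, we find
\[
V_\alpha-U_\alpha\ge\min\Big\{0,\ \min_{\alpha'<\alpha}(V_{\alpha'}-U_{\alpha'})\Big\}-CK^{-3}.
\]
Induction over the at most $dK$ labels gives $V_K\ge U_K-O(K^{-2})$. Therefore $V_{\alpha_+}-V_{\alpha_-}\ge K/(5d)$.
\end{proof}

\begin{rem}
A density bounded by $B$ has $\|\pi\|_2\le B$, so Theorems \ref{main} and \ref{sharp} match. For $B\ge B_0$, minimizing over $\tau\in[\epsilon,1/8]$ gives a worst-case bias of order $\min\{1,\sqrt{\epsilon\,\kappa(B)}\}$ without thinning, and of order $\min\{1,\epsilon\,\kappa(B)\}$ with thinning.
\end{rem}

\subsection{Sharpness for interpolation on a grid}

The approximations in the previous subsection were not interpolants. We now use smooth targets carrying a small ripple that is invisible to the grid in one direction at a time.

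\begin{thm}\label{gridsharp}
Fix an interpolation scheme of order $s$, either scan, and $\Lambda\ge\Lambda_0(d,s)$. There is $c>0$, independent of $n$ and $\tau$, such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] For every $\tau>0$, $\ \sup_{\pi\in\cH(s,\Lambda)}\|\eta-\pi\|_1\ge c\,n^{-s/2}$.
\item[(b)] For every $\tau>0$, $\ \sup_{\pi\in\cH(s,\Lambda)}\|\eta^*-\pi\|_1\ge c\,n^{-s}$.
\item[(c)] There is $\pi\in\cH(s,\Lambda)$, depending on $n$, whose interpolants are bounded away from zero and for which the sampler without a cutoff has $\|\eta-\pi\|_1\ge c$.
\end{itemize}
\end{thm}

\begin{proof}
In this proof constants may also depend on $s$ and on the scheme. Note that Theorem \ref{exist} holds for every $\tau>0$, since its proof did not use $\tau\ge\epsilon$. Let $\omega\ge0$ be a smooth $1$-periodic function with mean $1$ and $\omega(0)=0$. Then $\omega'$ has mean zero and vanishes at the integers. The two densities $1\pm n^{-s}\prod_l\omega'(nx_l)$ have bounded $C^s$ norms, have the same interpolants, and are at distance $cn^{-s}$. This proves (b).

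The other parts rest on the following claim.

\medskip
\emph{Let $\theta=\theta_n\to0$ satisfy $a_n:=n^{-s}/\theta\to0$. Then for all large $n$ there is a target in $\cH(s,\Lambda_0)$ whose interpolants exceed $\theta$, and whose bias is at least $a_n/10$ both without a cutoff and with any cutoff $\tau\le\theta$.}
\medskip

To prove it, let $b=b_1+b_2$, and consider
\[
\pi^0=(1-2\theta)\,b+2\theta,\qquad\pi^1=\pi^0+n^{-s}\sum_l\chi_l(x)\,\omega(nx_l).
\]
Their $C^s$ norms are bounded in terms of $d$ and $s$, and $\int\pi^1=1+O(n^{-s})$. For large $n$ their interpolants exceed $\theta$, before and after normalization. So the cutoff is inactive, and normalizing $\pi^1$ does not change its chain.

Write the interpolants of $\pi^k$ as $\pi^0+n^{-s}g_i^k$. The $g_i^k$ are uniformly bounded. The $i$th ripple vanishes at all nodes in direction $i$, so
\[
g_i^1-g_i^0=\sum_{l\ne i}\chi_l\,\omega(nx_l)+o(1)
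\]
uniformly. This converges weakly in $L^2$ to $\sum_l\chi_l-\chi_i$.

Both chains are perturbations of the Gibbs sampler for $\pi^0$, with cutoff level $\theta$ and error $O(n^{-s})$. Write their families from Theorem \ref{exist} as $v^k=1+a_nu^k$. By Lemma \ref{energy}(a),
\begin{equation}\label{compact}
\|u_i^k\|_2\le C,\qquad\sum_{i,j}p_{ij}\int b\,(u_i^k-u_j^k)^2\le C\theta.
\end{equation}
In particular $v_i^k\to1$ in $L^2$. By \eqref{balance}, every family $\phi$ satisfies
\begin{equation}\label{weak}
\sum_{i,j}p_{ij}\int\Big(\frac{\pi^0}\theta\,u_i^k+g_i^kv_i^k\Big)(\phi_i-\phi_j)=0.
\end{equation}

Let $\phi$ be any weak subsequential limit of the bounded families $(u_i^1-u_i^0-\chi_i/2)_i$. All the $\chi_i$ agree on $\{b>0\}$. By \eqref{compact}, so do all the $\phi_i$, almost everywhere. For this $\phi$ we may therefore replace $\pi^0/\theta$ by $2$ in \eqref{weak}. Subtract the equations for $k=1$ and $k=0$, and pass to the limit:
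\[
\sum_{i,j}p_{ij}\int\Big(2\phi_i+\sum_l\chi_l\Big)(\phi_i-\phi_j)=0.
\]
The term $\sum_l\chi_l$ contributes nothing, since it does not depend on $i$. Thus $\cD(\phi)=0$, and $\phi$ is constant by Lemma \ref{poincare}. Since $\int(b_1-b_2)=0$, we conclude that
\[
\int(b_1-b_2)(u_i^1-u_i^0)\longrightarrow\frac12\int(b_1-b_2)\chi_i=\frac14\qquad\text{for every } i.
\]

Let $\bar u^k$ be $u_d^k$ for the systematic scan and $d^{-1}\sum_iu_i^k$ for the random scan. For each large $n$, one of $k=0,1$ has $|\int(b_1-b_2)\bar u^k|\ge1/9$. The normalizing constant in Theorem \ref{exist} tends to one, and $n^{-s}=o(a_n)$. Hence the invariant measure of that chain satisfies
\[
\eta(D_1)-\eta(D_2)=a_n\int(b_1-b_2)\,\bar u^k+o(a_n).
\]
For the normalized target, the corresponding difference is $O(n^{-s})=o(a_n)$. This proves the claim.

For (a), take $\theta=n^{-s/2}$. The claim covers all $\tau\le\theta$. For $\tau>\theta$, take $\pi=b$. Then $a=O(n^{-s/2})$, so Lemma \ref{energy}(a) gives $\int_{\{b=0\}}v_i\ge1/2$ for large $n$. Also $\int\rho_iv_i\le C(1+\tau)$ and $\rho_i\ge\tau$. Hence $\eta\{b=0\}\ge c\tau/(1+\tau)\ge c\,n^{-s/2}$.

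For (c), let $\beta_n$ be the supremum of the bias without a cutoff over the targets in question. Suppose that $\beta_n\to0$ along a subsequence. Take $a_n=\max\{\sqrt{\beta_n},n^{-s/2}\}$ on that subsequence and $a_n=n^{-s/2}$ elsewhere. The claim gives $\beta_n\ge a_n/10$, so $\beta_n>0$ and $\beta_n\ge\sqrt{\beta_n}/10$ along the subsequence. This is a contradiction.
\end{proof}

\section{Conclusion}

A cutoff on the unnormalized interpolants does more than ensure that the Griddy Gibbs sampler has an invariant measure. For bounded targets and a uniform bound on the approximation error, it controls the bias with no assumption on the exact Gibbs sampler. In fixed dimension the target enters the $L^1$ bound only through $\kappa(\|\pi\|_2)$, which grows more slowly than a logarithm, and the order of this factor is exact for both scans.

The analysis suggests three choices in practice. The cutoff should be applied before the conditionals are normalized. The output should be thinned, since otherwise half of the order of the interpolation scheme is lost in the worst case. With three or more variables, the random scan has the better worst-case guarantee for concentrated targets. We have not determined the sharp dependence on the dimension; Theorem \ref{main} gives only a polynomial upper bound for it.

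\begin{thebibliography}{99}

\bibitem{CCV} L. Caffarelli, C. H. Chan and A. Vasseur. Regularity theory for parabolic nonlinear integral operators. \emph{J. Amer. Math. Soc.} 24 (2011), 849--869.

\bibitem{DRB} V. Dinh, A. E. Rundell and G. T. Buzzard. Convergence of Griddy Gibbs sampling and other perturbed Markov chains. arXiv:2103.15672.

\bibitem{FKGS} C. Florescu, R. Kyng, M. Probst Gutenberg and S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252.

\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105 (1983), 843--854.

\bibitem{He} T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37 (1995), 185--194.

\bibitem{KM} J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. arXiv:0909.2859.

\bibitem{LLS} N. Lin, Y. Liu and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

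\bibitem{LSZ} N. Lin, A. Smith and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

\bibitem{LW} L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55 (1949), 961--962.

\bibitem{Mit} A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42 (2005), 1003--1014.

\bibitem{NR} J. Negrea and J. S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. \emph{Adv. Appl. Probab.} 53 (2021), 981--1022.

\bibitem{OC} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65 (1993), 109--120.

\bibitem{RT} C. Ritter and M. A. Tanner. Facilitating the Gibbs sampler: the Gibbs stopper and the Griddy-Gibbs sampler. \emph{J. Amer. Statist. Assoc.} 87 (1992), 861--868.

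\bibitem{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli} 24 (2018), 2610--2639.

\bibitem{RSQ} D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251.

\bibitem{St} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15 (1965), 189--257.

\bibitem{SBHR} N. Stevenson, P.-C. B\"urkner, A. Heathcote and S. T. Radev. Semi-amortized Bayesian inference with reusable local posteriors. arXiv:2610.18945.

\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

\end{thebibliography}

\end{document}
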